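\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.6in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Knowledge Sharing with Limited ID Space:\\
Sharp Thresholds in Rings and Equilibria in General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the size $n$ of a network is unknown, a rational agent can cheat by pretending to be many agents.
If $id$s come from a space of size $L$, it risks a collision.
Bank, Sulamy and Waserman computed the guarantee $n\ge t$ that keeps a \emph{given} algorithm in equilibrium against a cheater that picks its fake $id$s \emph{in advance}.
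We study this threshold for Knowledge Sharing with $k$ outputs over \emph{all} algorithms and against \emph{every} strategy of a single cheater, in synchronous networks with uniformly random $id$s and inputs.

In rings, for inputs of $k^{o(1)}$ bits, we find the threshold asymptotically.
If equilibrium is required under every prior on $n\ge t$, it is $(1+o(1))\sqrt{L\ln k}$, provided $k\to\infty$ and $\ln k=o(L)$.
Under the uniform prior with $k=L^{c+o(1)}$, it is $3$ for $c<1/2$ and $(1+o(1))\sqrt{u(c)L\ln L}$ for $c>1/2$, where
$u(c)=\max_{r=2,3,\dots}\bigl(\frac{2c}{r}-\frac1{r-1}\bigr)$.
In general $2$-connected graphs, $t\ge5+\sqrt{2L\ln k}$ gives equilibrium under every prior.
For $\ln k=o(L)$ this is optimal up to a factor $\sqrt2+o(1)$.
We also give an equilibrium in all $2$-connected graphs against a cheater that poses as at most $n$ agents, which answers a question of Afek, Mansour, Rafaeli and Sulamy.
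\end{abstract}

\section{Introduction}

A rational agent follows a distributed algorithm only as long as no deviation serves it better.
When the number of agents is unknown, one deviation is always available: the agent can simulate a whole region of the network that does not exist.
This is the Sybil attack \cite{sybil}.
With unlimited $id$s and no bound on the network size, it rules out equilibrium for Knowledge Sharing, in which the agents must agree on a function of all their inputs \cite{ars,amrs}.

Bank, Sulamy and Waserman \cite{bsw} observed that a limited $id$ space can restore equilibrium, since a fake $id$ may already belong to someone.
The more real agents there are, the larger this risk.
They therefore asked for the \emph{threshold}, the least $t$ such that the promise $n\ge t$ removes the incentive to cheat.
Their method computes $t$ for a fixed algorithm, assuming that the cheater chooses its duplicates and their $id$s before the algorithm starts.

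This leaves the threshold of the problem itself open in both directions.
An adaptive cheater can listen to real $id$s and then avoid them, which might raise the threshold.
A better algorithm might lower it.
How many real agents does an $id$ space of size $L$ require before \emph{some} algorithm withstands \emph{every} deviation?

The answer depends on the probability that independently drawn networks have disjoint sets of $id$s.
Such networks can be joined into one legal network, and a cheater in any one of them can impersonate the rest.
This gives a necessary condition for equilibrium.
We then build algorithms showing that in rings the condition determines the threshold, both for the uniform prior of \cite{bsw} and when no prior is assumed.

Let $k$ be the number of outputs, and let $\delta(t)=\binom{L-t}{t}/\binom Lt$.
For a synchronous network with uniformly random $id$s and inputs and one cheater, we prove the following.

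\begin{itemize}
\item \textbf{A necessary condition for every algorithm and prior} (Theorem~\ref{thm:lower}).
Equilibrium in rings requires $k^{r-1}\delta_r\le1$ for all $r\ge2$, where $\delta_r$ is the probability that $r$ independent networks have pairwise disjoint $id$s.

\item \textbf{Rings with no assumption on the prior} (Theorem~\ref{thm:free}).
For $t\le(\frac12-\varepsilon)L$, equilibrium is impossible if $k>1/\delta(t)$, and possible if $k$ is below $1/\delta(t)$ by a factor polynomial in the input length.
For XOR a factor depending only on $\varepsilon$ suffices.
The threshold is thus $(1+o(1))\sqrt{L\ln k}$ when $k\to\infty$, $\ln k=o(L)$, and inputs have $k^{o(1)}$ bits.

\item \textbf{Rings with the uniform prior} (Theorem~\ref{thm:uniform}).
For $k=L^{c+o(1)}$ and inputs of $k^{o(1)}$ bits, the threshold is $3$ if $c<1/2$.
If $c>1/2$ it is $(1+o(1))\sqrt{u(c)L\ln L}$, where
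\begin{equation}\label{eq:u}
u(c)=\max_{r\in\{2,3,\dots\}}\Bigl(\frac{2c}{r}-\frac1{r-1}\Bigr).
\end{equation}
This function has breakpoints at $c=\frac32,1,\frac56,\dots$, accumulating at $\frac12$.
Each of the infinitely many necessary conditions is decisive for some range of $k$.

\item \textbf{General graphs} (Theorems~\ref{thm:general} and~\ref{thm:majority}).
In all $2$-connected graphs, $t\ge5+\sqrt{2L\ln k}$ suffices under every prior.
If the cheater poses as at most $n$ agents, no threshold is needed.
\end{itemize}

Under the uniform prior with $c>1/2$, our threshold is lower than that of \cite{bsw}, although our cheater is stronger.
For $k=L$, for example, their inequality needs $t\ge(1-o(1))\sqrt{L\ln L/2}$, and the true threshold is $(1+o(1))\sqrt{L\ln L/6}$.

\subsection{Related Work}

Algorithms for networks of rational agents were introduced for Leader Election in \cite{adh} and developed in \cite{agls,ym}.
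Knowledge Sharing originates in \cite{agls}.
In \cite{ars,amrs} it is shown to have no equilibrium when nothing bounds $n$ and $id$ collisions are disregarded.
The proof joins two networks through two connecting agents, and we borrow this construction.
The same papers give a ring algorithm that tolerates a cheater posing as at most $n$ agents, and \cite{amrs} asks for one in general graphs.
That ring algorithm is the one analyzed in \cite{bsw}, where adaptive duplication and other priors are left open.

Our necessary condition uses the principle that the probabilities with which the parties can be forced to an outcome multiply to at least the honest probability of that outcome.
Versions of it are due to Goldreich, Goldwasser and Linial \cite{ggl}, to Kitaev, and for many parties to Ambainis, Buhrman, Dodis and R\"ohrig \cite{abdr}.
We apply it to the $id$ check and the output together.

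Our algorithms use several known tools: election by time slots \cite{fl}, zero-sum masks on edges \cite{chaum}, and secret sharing \cite{shamir}.
Revealing inputs gradually through random partitions comes from \cite{ggl}.
Using the travel time of messages as a commitment appears in relativistic coin tossing \cite{kent} and, in the form of delayed forwarding, in the ring protocols of \cite{adh,ym}.
Our Relay block guarantees an honest arc of $\theta$ out of $N$ agents a fraction of about $1/\lfloor N/\theta\rfloor$ of the output entropy.
The same rounding occurs for condensers of online sources \cite{cgr}.
There the designer chooses the function and a statistical error is allowed, whereas we must compute a prescribed function and bound the probability of every output.

\section{Model}

The network is a simple $2$-vertex-connected graph of $n\ge3$ agents, which start together and communicate in synchronous rounds over private links.
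A message may depend on what its sender received in earlier rounds, but not on messages of the same round.
Agents have private coins and unlimited computational power.

The $id$s are a uniformly random injection of the agents into $[L]=\{1,\dots,L\}$.
An agent initially knows its own $id$, input and ports, the number $L$, and a guarantee $t$ with $3\le t\le n$.
Rings are oriented, as in \cite{ars}, although our algorithms do not need this.

We write $(L)_g=L(L-1)\cdots(L-g+1)$.
Two independent random $g$-subsets of $[L]$ are disjoint with probability
$\delta(g)=(L)_{2g}/\bigl((L)_g\bigr)^2$.
For $2g<L$ this equals $\prod_{i=0}^{g-1}\bigl(1-\frac g{L-i}\bigr)$, so
\begin{equation}\label{eq:delta}
e^{-g^2/(L-2g)}\le\delta(g)\le e^{-g^2/L}.
\end{equation}

\subsection{Knowledge Sharing}

Inputs are uniform in a finite set $X$, independent of each other and of the $id$s.
For each $n$ we are given a function $q:X^n\to Y$, where $|Y|=k\ge2$.
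Its arguments are the inputs in increasing order of $id$s.

\begin{definition}[Full Knowledge \cite{agls,ars}]
The function $q$ has the Full Knowledge property if, whenever all arguments but one are fixed, each $y\in Y$ is attained by exactly $|X|/k$ values of the remaining argument.
\end{definition}

We always assume this property.
The basic example is XOR, with $X=Y=\mathbb F_2^\ell$.
An algorithm is \emph{correct} for a class of graphs if, on every network of the class with $t\le n\le L$, all agents that run it output the value of $q$ with probability $1$.

\subsection{Equilibrium}

Each agent prefers some $y\in Y$, and the algorithm does not depend on these preferences.
The agent \emph{wins}, with utility $1$, if all agents output $y$.
Otherwise its utility is $0$.
As in \cite{ars,bsw}, an agent that detects a deviation aborts, and then nobody wins.
Following a correct algorithm gives expected utility exactly $1/k$.

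\begin{definition}[Equilibrium]
Let $\pi$ be a distribution on $\{t,\dots,L\}$.
A correct ring algorithm is an \emph{equilibrium under $\pi$} if, when $n\sim\pi$ and all other agents follow it, no agent has a strategy that wins with probability above $1/k$, whatever its $id$, input and preference.
A correct algorithm is a \emph{prior-free equilibrium} for a class of graphs if this holds in each fixed graph of the class with $t\le n\le L$.
\end{definition}

We consider three thresholds, each the least $t$ for which a suitable algorithm exists:
\begin{itemize}
\item $t_U$, for equilibrium in rings under the uniform prior $U[t,L]$, which is the setting of \cite{bsw};
\item $t_R$, for prior-free equilibrium in rings;
\item $t_G$, for prior-free equilibrium in all $2$-connected graphs.
\end{itemize}
By definition, $t_U\le t_R\le t_G$.

\subsection{Duplication}

There is one deviating agent, the \emph{cheater}, and it may send arbitrary messages on its links.
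In particular, it may decide during the execution how many agents to simulate, how they are connected, and what $id$s and inputs they have.
The other $h=n-1$ agents are \emph{honest}.
By $2$-connectivity they form a connected graph.

\section{Solution Basis}

All our lower bounds come from one inequality, and all our algorithms share a few building blocks.
This section presents both.

For a prior $\pi$, draw $n_1,\dots,n_r$ independently from $\pi$, and then independent uniform subsets of $[L]$ of these sizes.
Let $\delta_r(\pi)$ be the probability that the subsets are pairwise disjoint.

\begin{theorem}\label{thm:lower}
If some ring algorithm is an equilibrium under $\pi$, then for every integer $r\ge2$,
\begin{equation}\label{eq:basis}
k^{r-1}\,\delta_r(\pi)\le1.
\end{equation}
In particular, a prior-free equilibrium requires $k\,\delta(t)\le1$.
\end{theorem}

\subsection{Proving Equation~\ref{eq:basis}}

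\begin{proof}
Draw $r$ independent rings from the prior, each with a marked agent $v_i$.
Let $P_i$ be the path formed by the other agents of the $i$-th ring.
Form the oriented ring $v_1P_1v_2P_2\cdots v_rP_r$, and let every agent run the algorithm.
This execution is defined even if $id$s repeat.
With probability $\delta_r(\pi)$ they do not repeat.
The ring then has between $t$ and $L$ agents, so all agents output a common value.
Summing the following claim over $y$ therefore gives $\delta_r(\pi)\le k^{1-r}$.

\begin{claim}
For each $y$, the probability that all agents of all the paths output $y$ is at most $k^{-r}$.
\end{claim}

\begin{proof}
Fix a number of rounds $T$, and fix the $id$s, inputs and coins of the marked agents.
The \emph{data} of a path are its length, $id$s, inputs and coins.
The data of different paths are independent, and those of $P_i$ are distributed as $v_i$ believes them to be in its own ring.

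A \emph{history} $H$ of $P_i$ lists the messages sent in both directions on its two outer links up to some round.
Let $E_i(H)$ be the event that the data of $P_i$ produce the outgoing messages of $H$ when given the incoming ones.
Let $V_i(H)$ be the supremum, over all strategies for choosing later incoming messages, of the probability given $E_i(H)$ that all agents of $P_i$ output $y$ by round $T$.

In its own ring $v_i$ controls both outer links, so equilibrium gives $V_i(\varnothing)\le1/k$.
By the definition of $V_i$, for any choice of the next incoming messages, the expected value of $V_i$ after the next round is at most $V_i(H)$.

In the joined ring, the marked agents are deterministic and see only the histories.
So a tuple $(H_1,\dots,H_r)$ of positive probability occurs exactly on the event $\bigcap_iE_i(H_i)$.
Given this event the paths are still independent, and their next incoming messages are determined.
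Hence $\prod_iV_i(H_i)$ is a supermartingale with initial value at most $k^{-r}$.
After $T$ rounds it equals the conditional probability that all agents of the paths have output $y$.
Letting $T\to\infty$ proves the claim.
\end{proof}

For the last assertion, take $r=2$ and the prior concentrated on $t$.
\end{proof}

\subsection{Building Blocks}

Each step below lasts a prescribed number of rounds, and an agent aborts if a required message is missing or malformed.
In the analysis we fix the graph, the cheater, its $id$, input and preference, and its strategy, which we may take to be deterministic.
We end the execution at the first abort.

\subsubsection{Announce}

An agent that is told to speak floods its value for $L$ rounds.
A speaker keeps its own value.
Any other agent keeps the first value it hears, with ties broken by port, or ``silence'' if it hears none.
In one more round neighbors compare what they kept, and abort on a difference.
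The honest agents are connected.
So if there is no abort, they all hold the same value, and it equals the value of every honest speaker.

The \emph{record} of an execution consists of the values announced by honest agents and the messages received by the cheater.
The cheater's messages, and the results of all announcements, are functions of the record.

\subsubsection{Map and Roll Call}

The usual Wake-Up \cite{agls} spreads the $id$s while it explores the graph, which lets a cheater avoid them.
We explore first and reveal the $id$s afterwards.

\paragraph{Map.}
For $z=1,2,\dots$, the agent with $id$ $z$, if there is one, announces ``here''.
This stops at the first $z$ that is not silent.
The agent with $id$ $z$ is the \emph{root}.
It runs a depth-first search that gives the agents \emph{names} $1,\dots,N$, with name $1$ for itself.
Neighbors exchange names, and the root collects and announces the resulting graph $G'$.
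Every agent checks that:
\begin{itemize}
\item $3\le N\le L$ and $G'$ is $2$-connected (in a ring algorithm, $G'$ is the cycle $1,2,\dots,N$);
\item it has a name in $[N]$, which is $1$ exactly if its $id$ is $z$;
\item the names received on its ports are distinct and are exactly its neighbors in $G'$.
\end{itemize}

\paragraph{Roll Call.}
The names announce their $id$s one at a time, in an order that is determined by $N$ and starts with the root.
At the end, agents abort unless the first $id$ is $z$ and the rest are distinct elements of $\{z+1,\dots,L\}$.

\medskip
Two honest agents with the same name would announce different $id$s in the same turn and cause an abort.
We may therefore assume that honest names are distinct.
Let $A$ be the set of honest names.
The other $m=N-h$ names form the set $B$ of \emph{fake} names, which includes any name that the cheater uses for itself.
Every link between honest agents is an edge of $G'$, so in a ring $A$ is an arc.

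Call an agent \emph{exposed} if the cheater knows its $id$ before Map, and \emph{hidden} otherwise.
Let $\nu$ be the number of exposed agents, counting the cheater.
We will have $\nu=1$ in general graphs and $\nu=3$ in the ring algorithm.
An \emph{outcome of Map} specifies the exposed $id$s, the value $z$, and which honest agent, if any, has $id$ $z$.
It determines the whole run of Map, since the $id$s of the other hidden agents matter only by being larger than $z$.

\begin{lemma}\label{lem:roll}
Fix an outcome of Map, and let $p_1<\dots<p_g$ be the turns of the hidden agents.
Roll Call passes with probability at most
\[
\prod_{i=1}^g\min\Bigl\{1,\frac{L+1-p_i}{L-i-\nu}\Bigr\},
\]
where a factor with denominator $0$ is read as $1$.
The $i$-th factor is at most $e^{-(p_i-i-\nu-1)/L}$.
\end{lemma}

\begin{proof}
Given the outcome, the hidden agents other than the root have uniformly random distinct $id$s among the unexposed values above $z$.
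If the agent of turn $p_i$ is the root, then $i=p_i=1$ and its factor is $1$.

Otherwise, condition on the earlier announcements, and suppose that they do not already violate the rule.
The agent's $id$ is uniform in a pool of $P\ge L-z-\nu-(i-1)$ values.
Since $p_i-2$ values above $z$ have been announced, the number $F$ of unannounced values in the pool is at most $L-z-(p_i-2)$.
As $F\le P$, the agent announces a new value with probability
\[
\frac FP\le\frac{F+z-1}{P+z-1}\le\frac{L+1-p_i}{L-i-\nu}.
\]
Multiplying over $i$ gives the first assertion.
The second follows from $1-x\le e^{-x}$ when $p_i-i-\nu-1>0$, and is trivial otherwise.
\end{proof}

\subsubsection{Commit and Open}

These blocks take a degree $d$ and nonnegative integer weights $w(v)$ on the names, with total $W\ge d$.
Identify $X$ with a subset of a finite field $\mathbb F$ with $|\mathbb F|>W$.
Each name $v$ owns $w(v)$ nonzero points of $\mathbb F$, and no point has two owners.

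\paragraph{Commit.}
Each name $v$ draws a uniform polynomial $f_v$ of degree at most $d$ such that $f_v(0)$ is its input.
For each point $\alpha$ owned by another name $v'$, it transmits the \emph{share} $f_v(\alpha)$ to $v'$ as follows.
On every edge, the endpoint with the smaller name sends a fresh uniform mask from $\mathbb F$ to the other endpoint.
Let $\sigma_a$ be the sum of the masks that name $a$ received minus the sum of those it sent.
Every $a\ne v'$ announces $\sigma_a$, except that $v$ announces $\sigma_v+f_v(\alpha)$.
Since $\sum_a\sigma_a=0$, the name $v'$ recovers the share by adding $\sigma_{v'}$ to the announced values.

\paragraph{Open.}
Each name $v$ announces $f_v$.
Every agent checks that $f_v$ has degree at most $d$, has $f_v(0)\in X$, and agrees with the shares that the agent holds.
It then outputs $q$ of the values $f_v(0)$, ordered by the announced $id$s.

\begin{lemma}\label{lem:commit}
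Condition on any execution in which Roll Call has passed, and then run Commit.
\begin{enumerate}
\item If $w(B)\le d$, the record at the end of Commit is independent of the honest inputs.
The shares that honest agents hold of fake polynomials are functions of this record.
\item If also $w(A)>d$, the cheater wins with probability at most $1/k$, whatever is revealed between Commit and Open.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a transmission to an honest name $v'$, and condition on the masks on the cheater's links.
Since the honest agents are connected, $(\sigma_a)_{a\in A}$ is uniform among the vectors with a certain sum, and this sum is determined by those masks.
The values announced by $A\setminus\{v'\}$ are thus independent and uniform, whatever the share is.
If the sender is fake, $v'$ obtains that sum plus the fake announcements, which is a function of the record.

In a transmission to a fake name, the honest agents use only fresh masks and the share being sent.
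So the whole record can be generated from the shares of honest polynomials at fake points.
There are at most $d$ such points, so these shares are independent of the honest inputs.
This proves the first part.

If $w(A)>d$, the record determines for each fake name at most one polynomial that passes Open.
The fake inputs are thus fixed independently of the honest ones.
By Full Knowledge, $q$ then takes the cheater's preferred value with probability $1/k$.
\end{proof}

\section{Knowledge Sharing in General Graphs}

We now combine the blocks into two algorithms for arbitrary $2$-connected graphs.
Both use a number of rounds and bits polynomial in $L$ and $\log|X|$.

\subsection{Unlimited Duplications}

The cheater can influence the order of Roll Call, and a fake name that speaks last runs no risk.
We respond by giving more weight to the names that speak early.

Let $\theta=t-1$.
Algorithm \textsc{Weighted} runs Map, then Roll Call in order of names, and then Commit and Open with
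\[
w(v)=\max\{0,\,2\theta+1-v\},\qquad d=\lfloor W/2\rfloor.
\]

\begin{theorem}\label{thm:general}
If $t\ge5+\sqrt{2L\ln k}$, then \textsc{Weighted} is a prior-free equilibrium in all $2$-connected graphs.
\end{theorem}

\begin{proof}
Fix an outcome of Map.
If $w(A)>W/2$, then $w(B)\le d<w(A)$, and Lemma~\ref{lem:commit} bounds the winning probability by $1/k$.

Otherwise, let $p_1<\dots<p_\theta$ be the first $\theta$ honest names.
Then
\[
\sum_{i=1}^\theta(2\theta+1-p_i)\le w(A)\le\frac W2\le\frac{\theta(2\theta+1)}2,
\]
and so $\sum_{i\le\theta}(p_i-i)\ge\theta^2/2$.
By Lemma~\ref{lem:roll} with $\nu=1$, Roll Call passes with probability at most
$e^{-\theta(\theta-4)/(2L)}\le1/k$.
\end{proof}

\begin{corollary}\label{cor:general}
If $L\to\infty$ and $\ln k=o(L)$, then
$(1-o(1))\sqrt{L\ln k}\le t_R\le t_G\le6+\sqrt{2L\ln k}$.
\end{corollary}

\begin{proof}
For fixed $\eta>0$ and $t\le(1-\eta)\sqrt{L\ln k}$, Equation~\ref{eq:delta} gives $k\delta(t)>1$ for large $L$.
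Apply Theorems~\ref{thm:lower} and~\ref{thm:general}.
\end{proof}

\subsection{At Most $n$ Duplications}

A cheater that poses as $n$ agents outnumbers the $n-1$ honest ones, so an honest majority is not available.
One simultaneous exchange makes up the difference.

Algorithm \textsc{Exchange} runs Map, Roll Call, and Commit with unit weights and $d=\lceil N/2\rceil$.
Then, in a single round, every agent sends all the shares it holds to all its neighbors.
In Open, agents check these shares too.

\begin{theorem}\label{thm:majority}
In every $2$-connected graph, given any outcome of Map with $m\le n$, the cheater wins \textsc{Exchange} with probability at most $1/k$.
\end{theorem}

\begin{proof}
From $m\le h+1$ we get $m\le d\le h+1$.
By Lemma~\ref{lem:commit}, the record before the exchange is independent of the honest inputs.
The cheater's messages in the exchange are functions of that record.

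After the exchange, the honest agents hold a value of each fake polynomial at the point of every name in $A$ or adjacent to $A$.
If $m\ge2$, at least two fake names are adjacent to $A$, since $G'$ is $2$-connected.
This gives at least $h+2>d$ points.
If $m\le1$, they hold all $N>d$ points.
In both cases the record fixes the fake inputs that can pass Open, and Full Knowledge gives the bound.
\end{proof}

This proof does not rely on the risk of a collision.
In the model of \cite{amrs}, ordinary Wake-Up can replace Map and Roll Call, with announcements flooded for $N$ rounds.
The theorem therefore gives the algorithm asked for there.

\begin{corollary}
For $L\ge4$ and every $k$, $t_G\le\lfloor L/2\rfloor+1$.
If $k>2^L$, then $t_R=t_G=\lfloor L/2\rfloor+1$.
\end{corollary}

\begin{proof}
If $n>L/2$, then $m\le L-(n-1)\le n$.
If $t\le L/2$, then $\delta(t)\ge2^{-L}$, and Theorem~\ref{thm:lower} applies.
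\end{proof}

\section{Knowledge Sharing in a Ring}

In \textsc{Weighted}, a cheater that survives Roll Call with most of the weight controls the output.
To meet Equation~\ref{eq:basis}, we must limit its control even then.
In a ring we can do so with two further blocks, both of which use the fact that the honest names form an arc.

The ring algorithm will expose the cheater's two neighbors.
From now on $\nu=3$, and the hidden agents form an arc of $g=h-2$ names.

\subsection{Balanced Roll Call}

\begin{lemma}\label{lem:balanced}
For each $N$ there is an order of Roll Call with the following property.
Let $\rho=L/(L+1-N)$.
Given any outcome of Map with $m\ge2$, the probability $S$ that Roll Call passes satisfies
\begin{align}
S&\le\rho^5\,\delta(\gamma)^{\,g(N-g)/(2\gamma^2)}\quad\text{for every integer }1\le\gamma\le\min\{g,N/2\},\label{eq:S1}\\
S&\le\rho^5\,e^{-g(N-g)/(2L)}.\label{eq:S2}
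\end{align}
\end{lemma}

\begin{proof}
Let $\varphi(p)=\ln(L+1-p)$ and $\mu(N)=\frac1N\sum_{p\le N}\varphi(p)=\frac1N\ln (L)_N$.

\begin{claim}\label{cl:order}
The turns can be placed around the cycle, with turn $1$ at the root, so that the sum of $\varphi$ over any arc of $g$ names is at most $g\mu(N)+\ln\rho$.
\end{claim}

\begin{proof}
We use the one-dimensional Steinitz rearrangement.
The numbers $\varphi(p)-\mu(N)$ sum to zero.
List them by taking a nonpositive number whenever the partial sum is nonnegative, and a positive one otherwise.
All partial sums lie in $[\varphi(N)-\mu(N),\varphi(1)-\mu(N)]$, an interval of length $\ln\rho$.
The sum over a cyclic interval is a difference of two partial sums.
Place the list around the cycle, and rotate it so that turn $1$ is at the root.
\end{proof}

\begin{claim}\label{cl:concave}
The sequence $\mu(1),\dots,\mu(L)$ is concave.
\end{claim}

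\begin{proof}
Let $\Delta^2$ denote the second forward difference.
From $\varphi(p)=p\mu(p)-(p-1)\mu(p-1)$ we get
\[
(p+2)\Delta^2\mu(p)=\Delta^2\varphi(p)+(p-1)\Delta^2\mu(p-1),
\]
where the last term vanishes for $p=1$.
Since $\varphi$ is concave, the claim follows by induction.
\end{proof}

The lemma is trivial for $g=0$, so let $g\ge1$.
Since $m\ge2$, we have $g\le N-4$, and hence
$(L)_g/(L-4)_g=(L)_4/(L-g)_4\le\rho^4$.
By Lemma~\ref{lem:roll} and Claim~\ref{cl:order},
\[
S\le\frac{\prod_i(L+1-p_i)}{(L-4)_g}\le\rho^5e^{\,g(\mu(N)-\mu(g))}.
\]
Since $g\ge\gamma$ and $N\ge2\gamma$, Claim~\ref{cl:concave} gives
\[
\frac{\mu(N)-\mu(g)}{N-g}\le\frac{\mu(2\gamma)-\mu(\gamma)}\gamma=\frac{\ln\delta(\gamma)}{2\gamma^2}.
\]
This proves Equation~\ref{eq:S1}.
Equation~\ref{eq:S2} follows by taking $\gamma=1$.
\end{proof}

\subsection{Relay}

Let $\theta\ge3$ be an integer, and suppose that $j=\lfloor N/\theta\rfloor\ge2$.
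The names $1+\lfloor iN/(j+1)\rfloor$, for $i=0,\dots,j$, are the \emph{anchors}.
Since $N<(j+1)\theta$, consecutive anchors on the cycle are at distance at most $\theta$.
Relay has three steps.

\begin{enumerate}
\item Every name that is not an anchor announces its input.
This turns $q$ into a Full Knowledge function $Q(x_0,\dots,x_j)$ of the anchors' inputs.

\item For $i=0,\dots,j$ in turn, anchor $i$ announces which cell $X_i$ of a partition of $X$ contains its input.
The partition is determined by $Q$ and $X_0,\dots,X_{i-1}$, as in Lemma~\ref{lem:cells} below.

\item All anchors simultaneously send their inputs in the direction of increasing names.
Each input is forwarded one hop per round, for $N-1$ rounds.
\end{enumerate}

In Open, every agent also checks that the opened inputs agree with the announcements, lie in the announced cells, and equal the values it saw in step 3.

\begin{lemma}\label{lem:cells}
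Let $b=\max\{11,\lceil(j+2)\log_2|X|\rceil\}$.
The partitions can be chosen so that every cell has at least $k^{1/j}/4$ elements and the following holds.
For every resulting box $X_0\times\dots\times X_j$ and every $y$, once any one coordinate is fixed, the equation $Q=y$ has at most $b^{j+1}$ solutions in the box.
For XOR, the cells can have at least $k^{1/j}/2$ elements, with at most one such solution.
\end{lemma}

\begin{proof}
For XOR, let $U_1,\dots,U_j$ be the subspaces on $j$ disjoint groups of $\lfloor\ell/j\rfloor$ coordinates.
Let $U_0$ consist of the vectors that repeat the same word in all $j$ groups and vanish elsewhere.
Any $j$ of these subspaces are linearly independent, so the cosets of $U_i$ form a suitable partition for anchor $i$.

For general $q$, let $s=\max\{1,\lfloor k^{1/j}/2\rfloor\}$, so that $s\ge k^{1/j}/4$.

\begin{claim}\label{cl:partition}
Given at most $|X|^{j+1}$ subsets of $X$, each of size at most $|X|/s$, there is a partition of $X$ into cells of sizes in $[s,2s)$ such that every cell meets every given subset in at most $b$ elements.
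\end{claim}

\begin{proof}
Fix such cell sizes and distribute the elements uniformly at random.
A given cell has $b$ or more elements in a given subset with probability at most
$\binom{2s}{b}s^{-b}\le(2e/b)^b<2^{-b}$.
There are at most $|X|^{j+2}\le2^b$ pairs of a cell and a subset.
\end{proof}

Each subset used below is a union of at most $(2s)^{j-1}$ solution sets of $Q=y$ in a single coordinate.
By Full Knowledge its size is at most $(2s)^{j-1}|X|/k$.
If $s>1$ this is at most $|X|/s$, and if $s=1$ the size condition of Claim~\ref{cl:partition} is vacuous.

For anchor $i<j$, take one subset for each $y$ and each choice of $x_{i+1},\dots,x_j\in X$.
It consists of the values $x_i$ that extend to a solution with $(x_0,\dots,x_{i-1})\in X_0\times\dots\times X_{i-1}$.
There are at most $k|X|^j\le|X|^{j+1}$ subsets, and we use the partition of Claim~\ref{cl:partition}.
By induction on $i$, for every $y$ and all values of the later coordinates, there are at most $b^{i+1}$ solutions in $X_0\times\dots\times X_i$.
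In particular, each value of $x_j$ extends to at most $b^j$ solutions.

For anchor $j$, take one subset for each $y$, each $i<j$ and each $x\in X_i$.
It consists of the values $x_j$ that extend to a solution in $X_0\times\dots\times X_{j-1}\times X$ with $x_i=x$.
There are at most $jk|X|\le|X|^{j+1}$ subsets, and we apply the claim again.
Fixing $x_i$ now leaves at most $b$ values of $x_j$ in its cell, and each extends to at most $b^j$ solutions.
\end{proof}

The agents use the lexicographically first suitable partitions, which for general $q$ they may find by exhaustive search.
Put $\lambda_j=4b^{j+1}$ in general, and $\lambda_j=2$ for XOR.

\begin{lemma}\label{lem:relay}
Suppose that $h,m\ge\theta$, and that the honest inputs are independent of the record when Relay starts.
Then the cheater wins with probability at most $\lambda_jk^{-1/j}$.
\end{lemma}

\begin{proof}
Number the honest arc $1,\dots,h$ in the direction of travel, and the fake names behind it $0,-1,\dots,1-m$.
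Since $h\ge\theta$, the honest arc contains an anchor.
Let $a$ be the position of its first anchor, and let $a'\le0$ be the position of the preceding one.
Then $a-a'\le\theta\le h$, and $a'$ is fake because $m\ge\theta$.

Condition on the record after step 2 and on all honest inputs except that of $a$.
The input of $a$ is then uniform in its cell.
In step 3 it is first sent to the cheater in round $h+1-a$.
The cheater must send the value of $a'$ to position $1$ in round $1-a'$, and
\[
1-a'\le h+1-a.
\]
So this value is chosen independently of the input of $a$.

If the cheater wins with output $y$, the opened inputs of the anchors form a solution of $Q=y$ in the box, with that value at $a'$.
By Lemma~\ref{lem:cells}, at most a fraction $\lambda_jk^{-1/j}$ of the cell of $a$ occurs in such solutions.
\end{proof}

\subsection{The Algorithm}

Algorithm $\textsc{Ring}(\theta)$, for an integer $\theta\ge3$, is as follows.

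\begin{enumerate}
\item Every agent sends its $id$ to its two neighbors.
\item Run Map.
\item Run Roll Call in the order of Lemma~\ref{lem:balanced}.
Then every agent checks that its neighbors' names announced the $id$s it received in step 1.
\item Run Commit with unit weights and $d=N-\theta'$, where $\theta'=\min\{\theta,\lceil N/2\rceil\}$.
\item If $\lfloor N/\theta\rfloor\ge2$, run Relay.
\item Run Open.
\end{enumerate}

The $id$s received in step 1 are not used until Roll Call ends, so only the cheater and its neighbors are exposed.
Call an outcome of Map \emph{small} if $m<\theta'$, and \emph{large} otherwise.
Since $\theta'\ge2$, Lemma~\ref{lem:balanced} applies to every large outcome.

\begin{lemma}\label{lem:ring}
Fix an outcome of Map, and condition on passing step 3.
If the outcome is small, the cheater wins with probability at most $1/k$.
If it is large and $h\ge\theta$, then $m\ge\theta$ and $j=\lfloor N/\theta\rfloor\ge2$, and the cheater wins with probability at most $\lambda_jk^{-1/j}$.
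\end{lemma}

\begin{proof}
If $m<\theta'$, then $m\le\theta'-1\le N-\theta'=d$ and $h=N-m>d$, so Lemma~\ref{lem:commit} applies.

If the outcome is large, then either $m\ge\theta$ or $m\ge N/2$.
In the second case $m\ge h\ge\theta$ as well.
So $N\ge2\theta$ and $d=N-\theta\ge m$.
By Lemma~\ref{lem:commit}, the record after Commit is independent of the honest inputs, and Lemma~\ref{lem:relay} applies.
\end{proof}

\section{Threshold Bounds}

It remains to compare the guarantee of $\textsc{Ring}$ with Equation~\ref{eq:basis}.

\subsection{Prior-Free Threshold}

Let $\lambda=\max\{\lambda_2,\lambda_3\}$.
Thus $\lambda=2$ for XOR, and $\lambda=O(\log^4|X|)$ for every Full Knowledge function.

\begin{theorem}\label{thm:free}
For every $0<\varepsilon<\frac12$ there is $\kappa_\varepsilon>0$ such that the following holds in rings whenever $t\le(\frac12-\varepsilon)L$.
If $k>1/\delta(t)$, there is no prior-free equilibrium.
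If $k\le\kappa_\varepsilon/(\lambda^2\delta(t))$, then $\textsc{Ring}(t-1)$ is one.
\end{theorem}

\begin{corollary}\label{cor:free}
If $k\to\infty$, $\ln k=o(L)$ and $\log|X|=k^{o(1)}$, then $t_R=(1+o(1))\sqrt{L\ln k}$.
\end{corollary}

\begin{proof}
The first assertion of the theorem is part of Theorem~\ref{thm:lower}.
For the second, let
\[
C=\max\Bigl\{\varepsilon^{-5},\ \sup_{M\ge1}M^5e^{-\varepsilon\sqrt{\varepsilon M}/4}\Bigr\},
\qquad\kappa_\varepsilon=(2\varepsilon)^6/C^2.
\]
Put $\theta=t-1$, $\gamma=t-3$ and $D=1/\delta(\gamma)$.
For $i<t$ we have
\[
\frac{\delta(i+1)}{\delta(i)}=\frac{(L-2i)(L-2i-1)}{(L-i)^2}\ge(2\varepsilon)^2.
\]
The hypothesis therefore gives $k\le D/(\lambda C)^2$.
In particular $D\ge2$, and Equation~\ref{eq:delta} gives $\gamma\ge\sqrt{\varepsilon L}$.
Thus $\gamma\ge1$ and $\theta\ge3$.

By Lemma~\ref{lem:ring} we need only consider a large outcome of Map.
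There $g\ge\gamma$ and $N-g\ge\gamma$, so $g(N-g)\ge\gamma(N-\gamma)$.
Let $x=N/\gamma$, and note that $x\ge j\ge2$.
By Equation~\ref{eq:S1} and Lemma~\ref{lem:ring}, the winning probability $P$ satisfies
\[
P\le\rho^5D^{-(x-1)/2}\min\{1,\lambda_jk^{-1/j}\}.
\]
Set $\alpha_2=\frac12$, $\alpha_3=\frac23$, and $\alpha_j=1$ for $j\ge4$.
In each case $k\min\{1,\lambda_jk^{-1/j}\}\le\lambda k^{\alpha_j}$, and $x\ge j$ implies $\frac{x-1}2-\alpha_j\ge\frac{x-2}4$.
Since $k\le D$,
\[
kP\le\lambda\,(k/D)^{1/2}\,\rho^5D^{-(x-2)/4}\le\frac{\rho^5D^{-(x-2)/4}}C.
\]
If $N\le(1-\varepsilon)L$, then $\rho\le1/\varepsilon$, so $kP\le1$.
Otherwise $N-2\gamma\ge\varepsilon L$.
Using $\rho\le L$ and $D\ge e^{\gamma^2/L}$, the numerator is then at most $L^5e^{-\varepsilon\gamma/4}\le C$.
Again $kP\le1$, which proves the theorem.

For the corollary, fix $\eta>0$ and let $t=\lceil(1+\eta)\sqrt{L\ln k}\rceil$.
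Then $t=o(L)$ and $1/\delta(t)\ge k^{1+2\eta}$, while $\lambda=k^{o(1)}$.
So the theorem applies with $\varepsilon=\frac14$.
The lower bound is in Corollary~\ref{cor:general}.
\end{proof}

\subsection{Uniform Prior}

\begin{theorem}\label{thm:uniform}
In rings with the prior $U[t,L]$, the following hold.
\begin{enumerate}
\item There is an absolute constant $\kappa>0$ such that $t_U=3$ whenever $k\le\kappa\sqrt L$.
\item If $L\to\infty$, $k=L^{c+o(1)}$ for a fixed $c>\frac12$, and $\log|X|=k^{o(1)}$, then
$t_U=(1+o(1))\sqrt{u(c)L\ln L}$, with $u(c)$ as in Equation~\ref{eq:u}.
\item If $\ln k/\ln L\to\infty$, $\ln k=o(L)$ and $\log|X|=k^{o(1)}$, then $t_U=(1+o(1))\sqrt{L\ln k}$.
\end{enumerate}
\end{theorem}

Under this prior, the algorithm may let a cheater profit in the rare small rings.
Equilibrium survives because the cheater must take a risk in step 1, before it learns anything about $n$.

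\begin{lemma}\label{lem:entry}
Let $L\ge5$ and $n\sim U[t,L]$.
Suppose that in a ring of $n$ agents, given any large outcome of Map, the cheater wins $\textsc{Ring}(\theta)$ with probability at most $\beta(n)$.
If $\mathbb E[\beta(n)]\le1/(4k)$, then $\textsc{Ring}(\theta)$ is an equilibrium under $U[t,L]$.
\end{lemma}

\begin{proof}
The two $id$s that the cheater sends in step 1 do not depend on $n$ or on the honest $id$s.
If they are equal, step 3 passes only if the cheater showed the same name to both neighbors.
Then $m=1$, the outcome is small, and the cheater wins with probability at most $1/k$.

If they differ, one of them is not the cheater's own $id$.
With probability $(n-3)/(L-1)$ it belongs to a hidden agent.
That agent is in the interior of the honest arc, so its name is not one that the cheater showed to a neighbor.
Then either two names announce the same $id$, or the final check of step 3 fails.
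By Lemma~\ref{lem:ring}, the winning probability for a given $n$ is therefore at most
\[
\Bigl(1-\frac{n-3}{L-1}\Bigr)\frac1k+\beta(n).
\]
The mean of $\frac{n-3}{L-1}$ is at least $\frac{L-3}{2(L-1)}\ge\frac14$, so the average over $n$ is at most $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{Part 1.}
Use $\textsc{Ring}(L)$ with $t=3$.
A large outcome has $m\ge N/2$, so $N-g\ge\max\{g,N/2\}$.
By Equation~\ref{eq:S2}, $S\le32e^{-g^2/(2L)}$ if $N\le L/2$, and $S\le L^5e^{-g/8}$ otherwise.
Since $g=n-3$, we may take
\[
\beta(n)=32e^{-(n-3)^2/(2L)}+\min\{1,L^5e^{-(n-3)/8}\}.
\]
The sum of $\beta(n)$ over $n$ is $O(\sqrt L)$, so its mean is $O(1/\sqrt L)$.
Lemma~\ref{lem:entry} applies when $\kappa$ is small enough.

\medskip
\emph{Part 2, lower bound.}
The expression in Equation~\ref{eq:u} is positive for large $r$ and tends to $0$.
So $u(c)>0$, and the maximum is attained at some $r$.
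Fix $0<\xi<u(c)$, and suppose that an equilibrium exists for some $t\le\sqrt{\xi L\ln L}$.

A network has at most $M=t+\sqrt L$ agents with probability at least $L^{-1/2}$.
Given that $r$ independent networks are all this small, their $id$ sets are disjoint with probability at least
\[
\prod_{i=0}^{r-1}\Bigl(1-\frac{iM}{L-M}\Bigr)^M\ge L^{-\binom r2\xi-o(1)}.
\]
Equation~\ref{eq:basis} now gives $(r-1)c\le\frac r2+\binom r2\xi+o(1)$.
This says $\xi\ge u(c)-o(1)$, which is false for large $L$.

\medskip
\emph{Part 2, upper bound.}
Fix $\xi>u(c)$.
Let $t=\lceil\sqrt{\xi L\ln L}\rceil$, $\theta=t-1$ and $\gamma=t-3$, and use $\textsc{Ring}(\theta)$.
Choose a constant integer $J$ with $(J-1)\xi/2>c+1$.
By Lemma~\ref{lem:ring}, a large outcome has $g,N-g\ge\gamma$, and so $g(N-g)\ge\gamma(N-\gamma)\ge\gamma N/2$.
We apply Equation~\ref{eq:S2} in three cases, for large $L$.

\begin{itemize}
\item If $N>L/2$, then $S\le L^5e^{-\gamma/8}\le L^{-c-1}$.

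\item If $J\gamma\le N\le L/2$, then $S\le32e^{-(J-1)\gamma^2/(2L)}\le L^{-c-1}$.

\item If $N<J\gamma$, then $2\le j<J$ and $\lambda_j=L^{o(1)}$.
By Lemma~\ref{lem:ring}, the cheater wins with probability at most
\[
32e^{-(j-1)\gamma^2/(2L)}\,\lambda_jk^{-1/j}=L^{-(j-1)\xi/2-c/j+o(1)}.
\]
\end{itemize}

The last case requires $n\le J\gamma$, which has prior probability $L^{-1/2+o(1)}$.
We can thus choose $\beta$ with
\[
\mathbb E[\beta(n)]\le L^{-c-1}+\max_{2\le j<J}L^{-1/2-(j-1)\xi/2-c/j+o(1)}.
\]
The inequality $\xi>\frac{2c}j-\frac1{j-1}$ is equivalent to $\frac12+\frac{(j-1)\xi}2+\frac cj>c$.
Hence $\mathbb E[\beta(n)]=o(1/k)$, and Lemma~\ref{lem:entry} applies.

\medskip
\emph{Part 3.}
The upper bound follows from $t_U\le t_R$ and Corollary~\ref{cor:free}.
For the lower bound, two networks both have exactly $t$ agents with probability at least $L^{-2}$.
Equation~\ref{eq:basis} thus requires $k\delta(t)\le L^2=k^{o(1)}$.
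By Equation~\ref{eq:delta}, this forces $t\ge(1-o(1))\sqrt{L\ln k}$.
\end{proof}

For comparison, the equilibrium condition for Knowledge Sharing in \cite{bsw} implies
\[
\frac Lk\ge\sum_{x=t}^{M}\binom{L-x}{M}\Big/\binom{L-1}{M}
\]
for every number $M\le L/2$ of duplicates.
For $t\le\sqrt{\xi L\ln L}$ and $M=t+\lceil\sqrt L\rceil$, the right side is at least $L^{1/2-\xi-o(1)}$.
With $k=L^{c+o(1)}$, that condition therefore needs $\xi\ge c-\frac12$.
Our constant is strictly smaller for every $c>\frac12$, because
$\frac{2c}r-\frac1{r-1}<\frac{2c-1}r\le c-\frac12$.

\section{Conclusions and Future Work}

A limited $id$ space protects a network to the extent that independent networks are unlikely to fit in it together.
Equation~\ref{eq:basis} turns this into a bound on all algorithms.
In rings, for the ranges of parameters above, the bound gives the asymptotic threshold.
Without a prior, two networks already give the decisive condition.
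Under the uniform prior, the decisive number of networks grows without bound as the exponent $c$ decreases to $\frac12$.

The following questions remain open.

\begin{enumerate}
\item In general graphs our bounds on $t_G$ differ by a factor $\sqrt2$.
Relay relies on the honest agents forming an arc, and we do not know whether other topologies need a larger threshold.

\item For constant $k$, the same factor remains between our bounds on $t_R$.

\item Theorem~\ref{thm:lower} holds for every prior.
For which other priors is it nearly sufficient?

\item We considered one cheater in a synchronous network.
A coalition knows more $id$s and may disconnect the honest agents, and both Relay and \textsc{Exchange} use simultaneous messages.
What are the thresholds for coalitions and for asynchronous networks?
\end{enumerate}

\end{document}
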